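# Early-stopped residual networks are consistent and beat random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work analyzes deep ReLU residual networks with one neuron per layer. All parameters are trained jointly by gradient descent on the logistic loss, without injected noise or regularization, and the data distribution is arbitrary. The trained network is shown to compete with every low-norm random feature model, and also with reference models that may read the network's own prediction. Size, sample complexity and gradient flow time are polynomial; the discrete step size is not quantified. As consequences, the network is calibrated on every distribution, learns monotone single-index models with unknown link, and tolerates Massart noise under a margin. On some of these problems, every kernel method needs exponentially many samples. Lastly, the same architecture with an ordinary i.i.d. initialization is shown to be universally consistent.

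## 1 Overview and main result

Ji, Li and Telgarsky (2021), henceforth JLT, proved that on any binary classification problem an early-stopped shallow ReLU network does about as well as any low-norm random feature model. From this they deduced consistency. Their network stays in the neural tangent kernel (NTK) regime, so it is in effect a random feature model itself. They asked whether an analogous guarantee can hold outside that regime and improve on random features in some generality. This work gives such a guarantee, using depth in place of width.

1. **Beyond random features, on arbitrary distributions.** Besides matching random features, the trained network is nearly optimal among predictors that use its output to select a linear function of the input. This yields guarantees that no kernel method has.

2. **Consistency from depth alone.** With one neuron per layer, i.i.d. Gaussian inner weights and a single step size, the logistic, calibration and classification errors all converge to their optimal values.

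Neither proof linearizes the network, and neither assumes that training converges. The early layers may move far and learn any features at all. The analysis follows only the final layers that have not yet moved, and shows that it costs training risk to use them up.

### 1.1 Main result: competing with models that read the network's output

Let $\mu$ be any Borel distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$ with $\|x\|\le1$. Put $p(x):=\Pr[y=1\mid x]$, $\tilde x:=(x,1)$, and

$$\ell(s):=\ln(1+e^{-s}),\qquad \phi(s):=\frac1{1+e^{-s}},\qquad \sigma(s):=\max\{s,0\}.$$

Write $\mathcal R(f):=\mathbb E\,\ell(yf(x))$ for the risk, $\overline{\mathcal R}$ for its infimum over measurable $f$, and $\widehat{\mathcal R}$ for its empirical version on $n\ge3$ i.i.d. examples.

The network carries a running logit $z_l$, and every layer reads it together with the input:

$$z_0:=0,\qquad \xi_l:=(\tilde x,z_l),\qquad z_l:=z_{l-1}+\rho_lv_l\,\sigma(w_l^\top\xi_{l-1}),\qquad f(x;W):=z_L .$$

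The parameters $W$ are the temperatures $\rho_l\in\mathbb R$, the outer weights $v_l\in\mathbb R$ and the inner weights $w_l\in\mathbb R^{d+2}$. All are trained by backpropagation, $W_{i+1}:=W_i-h\nabla\widehat{\mathcal R}(W_i)$. The state at *time* $t$ is $W(t):=W_{\lfloor t/h\rfloor}$, and $h=0$ denotes any gradient flow (Section 1.4). Put $f_t:=f(\cdot\,;W(t))$ and $q_t:=\phi(f_t)$. Let $\bar f_t$ be $f_t$ clipped to $[-\ln n,\ln n]$. Clipping is not used in training.

The **cooled initialization** has one integer parameter $m\ge2$. Let $g\in\mathbb R^{d+1}$ and $b,c\in\mathbb R$ be independent standard Gaussians, and set $\kappa:=m^{-1/8}$. Let $\nu$ be the law of the vector $u$ for which

$$u^\top(\tilde x,z)=g^\top\tilde x\qquad\text{or}\qquad u^\top(\tilde x,z)=\kappa\,g^\top\tilde x+b+cz,$$

each with probability $1/2$. Draw $u_1,\dots,u_m$ independently from $\nu$. The network has $L=m^3$ layers, forming $m^2$ consecutive groups of $m$. The $j$th layer of group $i$ starts at

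$$(\rho,v,w)=(e^{-i},\,0,\,u_j).$$

A **reference model** takes an input $x$ and a predicted probability $q\in[0,1]$:

$$\Psi(x,q):=\mathbb E_g\big[U(g)\,\sigma(g^\top\tilde x)\big]+\Theta(q)^\top\tilde x .$$

It has *complexity* $R$ if $\|U\|_{L^2}$, $\sup_q\|\Theta(q)\|$ and the Lipschitz constant of $\Theta$ are all at most $R$. When $\Theta=0$, it is an infinite-width random feature model.

**Theorem 1.1.** *There is an absolute constant $C$ for which the following holds. Let $\delta\in(0,1/4)$, and suppose*

$$\varepsilon:=C\left(\frac{\sqrt{d\ln(m/\delta)}}{m^{1/8}}+\frac{d\,m^3\sqrt{\ln(1/\delta)}}{\sqrt n}\right)\le1 .$$

*There is $h_0>0$, depending only on $(n,m,d,\delta)$, with the following property. Train from the cooled initialization with any $h\in[0,h_0]$, and stop at a uniformly random time $t\in[0,m^2]$. For every $\mu$, with probability at least $1-3\delta$ over the sample and the initialization, simultaneously for all $R$ and all $\Psi$ of complexity $R$,*

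$$\Big|\mathbb E_t\mathbb E_x\big[(p(x)-q_t(x))\,\Psi(x,q_t(x))\big]\Big|\le R\varepsilon, \tag{1}$$

$$\mathbb E_t\,\mathcal R(\bar f_t)\le \mathbb E_t\,\mathcal R\big(x\mapsto\Psi(x,q_t(x))\big)+4(R+\ln^2n)\,\varepsilon. \tag{2}$$

**Corollary 1.2.** *On the event of Theorem 1.1, the following hold.*

1. **(Calibration.)** *Every 1-Lipschitz $\psi:[0,1]\to[-1,1]$ satisfies $|\mathbb E_t\mathbb E_x[(p-q_t)\psi(q_t)]|\le\varepsilon$.*

2. **(Flat level sets.)** *Suppose that for each $s\in[0,1]$ some $\theta_s$ with $\|\theta_s\|\le1$ satisfies $(p(x)-s)\,\theta_s^\top\tilde x\ge\gamma\,(p(x)-s)^2$ almost surely. Then*
$$\mathbb E_t\mathbb E_x(p-q_t)^2\le6\sqrt\varepsilon/\gamma .$$

3. **(Massart noise.)** *Suppose a unit vector $\theta$ satisfies $|\theta^\top x|\ge\gamma$ and $\Pr[y\ne\operatorname{sgn}(\theta^\top x)\mid x]\le\eta<1/2$ almost surely. Then for every $0<\alpha\le(1-2\eta)/6$,*
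$$\mathbb E_t\Pr[y\ne\operatorname{sgn}f_t(x)]\le\eta+2\alpha+\frac{3\varepsilon}{\gamma\alpha^2}.$$

**Remark 1.3.**

1. **(The shallow guarantee.)** Taking $\Theta=0$ in (2) gives a bound of the form proved by JLT. Their reference models use the features $\tilde x\,\mathbf 1[g^\top\tilde x\ge0]$. These are covered too, with $O(\varepsilon^{1/3})$ in place of $\varepsilon$ (Appendix A.5).

2. **(Calibration without accuracy.)** JLT obtain calibration by first approaching the Bayes risk. Here the randomly stopped predictor is calibrated at a polynomial rate however complicated $p$ is.

3. **(Examples of flat level sets.)** Let $p(x)=\lambda(\theta^\top x)$, where $\|\theta\|\le1$ and the unknown link $\lambda:[-1,1]\to[0,1]$ is nondecreasing and $\Lambda$-Lipschitz, $\Lambda\ge1$. Take $\theta_s=(\theta,-b)/\sqrt2$ if $s=\lambda(b)$, and $\theta_s=(0,\pm1)$ if $s$ is outside the range of $\lambda$. This gives $\gamma=1/(\sqrt2\Lambda)$. Similarly, a halfspace with margin $\gamma$ and a constant label-flip rate satisfies the condition, using $(\theta,0)$ and $(0,\pm1)$.

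4. **(Time and step size.)** Since $h_0$ comes from a compactness argument, the theorem bounds the training time but not the number of iterations. The exponents have not been optimized.

### 1.2 Could random features do as well?

They cannot, even on noisy majority functions.

**Proposition 1.4.** *Let $x$ be uniform on $\{\pm d^{-1/2}\}^d$. For each of the $2^{d-1}$ sets $S\subseteq[d]$ of odd size, let $p_S(x):=\frac12+\frac14\operatorname{sgn}\sum_{i\in S}x_i$.*

1. *For every $S$,* $\mathrm{poly}(d)$ *values of $m$ and $n$ suffice for the network of Theorem 1.1 to attain $\mathbb E_t\mathcal R(\bar f_t)-\overline{\mathcal R}\le\frac1{512d}$ with probability $0.99$.*

2. *For every $N$-dimensional space $V$ of functions, at most $256N^2d^{3/2}$ sets $S$ admit an $F\in V$ with $\mathcal R(F)-\overline{\mathcal R}\le\frac1{256d}$.*

A kernel method outputs an element of the span of $n$ kernel sections and an offset. That span depends only on the training inputs, whose law does not depend on $S$. So for uniformly random $S$, every kernel method needs $2^{\Omega(d)}$ examples to reach this risk. Likewise, every random feature model needs $2^{\Omega(d)}$ features.

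### 1.3 Related work

**Consistency and feature learning.** JLT and Drews and Kohler (2022) prove universal consistency for wide networks whose features barely move. In the mean-field regime, Chizat and Bach (2018), Wojtowytsch (2020), and Petit, Poon and Peyré (2026) prove optimality under convergence assumptions. Boursier and Flammarion (2025) show that feature learning can fail at every width. For very deep residual networks, the guarantees of Lu et al. (2020) and Barboni, Peyré and Vialard (2022) are conditional or local. Lin and Jegelka (2018) show that one neuron per residual layer suffices for approximation, without addressing training.

**Separations from kernels.** Allen-Zhu and Li (2019) give a distribution-free separation for three-layer residual networks, with an error floor that depends on the target. A recent preprint (arXiv:2612.26136) separates SGD from fixed features using a network with specially chosen widths. Daniely (2026) learns hierarchical models with residual networks trained one layer at a time. Theorem 1.1 concerns joint training, has no error floor, and holds for arbitrary labels.

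**Calibration.** Inequality (1) is a form of multicalibration (Hébert-Johnson et al., 2018), a property usually obtained by boosting (Globus-Harris et al., 2023). The closest idea is due to Błasiok et al. (2023, 2024): a violation of calibration could be exploited by appending layers, so suitable loss minimizers have none. They do not prove that gradient descent finds such a predictor. The deductions in Corollary 1.2 adapt arguments of Kalai and Sastry (2009), Globus-Harris et al. (2023), and Diakonikolas, Gouleakis and Tzamos (2019). Those learning problems already have special-purpose algorithms. What is new is that ordinary end-to-end training solves them.

**Temperatures.** Small trainable multipliers on residual branches are used in practice (Bachlechner et al., 2021; Touvron et al., 2021). The hyperbolic solution (5) below is familiar from diagonal linear networks (Woodworth et al., 2020).

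### 1.4 Further notation and technical background

Throughout, $C$ is an absolute constant that may change between lines, and $\widehat{\mathbb E}$ is the sample average. Define

$$r:=\frac{1+y}2-\phi(f(x;W)),\qquad \Gamma(u):=\widehat{\mathbb E}\big[r\,\sigma(u^\top\xi_L)\big],\qquad \omega_l:=1+\|w_l(0)\| .$$

Thus $\mathbb E[r\mid x]=p-\phi(f)$. The quantity $\Gamma(u)$ is the correlation of the residual with a hypothetical neuron appended after the last layer, and $\Gamma_t$ is its value at time $t$. Treating the two signs of $yf$ separately gives $|r|(1+|f|)\le1+\ell(yf)$. Hence

$$\widehat{\mathbb E}\big[|r|\,\|\xi_L\|\big]\le5/2\qquad\text{whenever }\widehat{\mathcal R}(W)\le3/4. \tag{3}$$

Backpropagation selects a slope $\zeta_l\in\partial\sigma(w_l^\top\xi_{l-1})$ for each layer and example. With $c_k$ denoting the last coordinate of $w_k$, set

$$J_l:=\prod_{k>l}(1+\rho_kv_kc_k\zeta_k),\qquad P_l:=\widehat{\mathbb E}\big[rJ_l\,\sigma(w_l^\top\xi_{l-1})\big],\qquad Q_l:=\widehat{\mathbb E}\big[rJ_l\zeta_l\,\xi_{l-1}\big].$$

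A *gradient flow* is a locally Lipschitz curve satisfying, for almost every $t$,

$$\dot\rho_l=v_lP_l,\qquad \dot v_l=\rho_lP_l,\qquad \dot w_l=\rho_lv_lQ_l, \tag{4}$$

where $(P_l,Q_l)_l$ may be any convex combination over selections of slopes. Always $v_l(0)=0$, so $\widehat{\mathcal R}(W(0))=\ln2$. Solving the linear equations for $\rho_l\pm v_l$ gives

$$\rho_l=\rho_l(0)\cosh Y_l,\qquad v_l=\rho_l(0)\sinh Y_l,\qquad Y_l(t):=\int_0^tP_l . \tag{5}$$

## 2 Discussion and proof sketch of Theorem 1.1

### 2.1 Key technical lemma

A final segment of layers with small total amplitude is nearly the identity, in both the forward and the backward pass. Each of its layers therefore receives nearly the gradient of an appended neuron. The earlier layers enter only through the training risk.

**Lemma 2.1.** *Suppose $\widehat{\mathcal R}(W)\le\ln2$. Fix $j$, and suppose that $\|w_l-w_l(0)\|\le1$ for all $l\ge j$ and that $A:=\sum_{l\ge j}|\rho_lv_l|\,\omega_l\le1/4$. Then for all $l\ge j$,*

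$$|P_l|\le5\omega_l,\qquad \|Q_l\|\le5,\qquad \big|P_l-\Gamma(w_l(0))\big|\le10\,\omega_lA+4\|w_l-w_l(0)\| .$$

### 2.2 Gradient descent analysis

Suppose the residual is persistently correlated with some $u_j$. By (5) and Lemma 2.1, all deep copies of $u_j$ grow exponentially. Their temperatures start in geometric progression, so they reach a noticeable size one after another, at a steady average pace. Each such event moves the parameters a definite distance, and the length of the trajectory grows linearly in time.

However, a gradient flow with initial risk $\ln2$ travels at most $\sqrt{T\ln2}$ in time $T$. The correlation therefore cannot persist.

**Lemma 2.2.** *Fix any sample and any $u_1,\dots,u_m$. Put $B:=1+\max_j\|u_j\|$ and $T:=m^2$, and suppose $\beta:=40\sqrt B\,m^{-1/4}\le1/4$. Then every gradient flow from the cooled initialization satisfies*

$$\max_j\left|\frac1T\int_0^T\Gamma_t(u_j)\,dt\right|\le2\beta .$$

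The difficulty is that the errors in Lemma 2.1 accumulate inside an exponent. The proof therefore works at record times of the integrated correlation minus $\beta t$. Looking backward from such a time, the amplitude of the final segment decays exponentially, so its accumulated error is bounded independently of $T$.

### 2.3 Generalization and approximation analysis

The network may have an exponentially large Lipschitz constant, so generalization is controlled by pseudo-dimension, which ignores the size of the weights. Concentration extends Lemma 2.2 from the sampled neurons to $L^2(\nu)$. The first half of $\nu$ then supplies the random feature term of $\Psi$. For the second half, Gaussian integration by parts in $g$ produces approximately $\tilde x\,\mathbf 1[b+cz\ge0]$, and mixtures of these give $\Theta(\phi(z))^\top\tilde x$.

### 2.4 Consistency

Cooling is responsible for the polynomial rates, but consistency does not need it.

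**Theorem 2.3.** *Let $L_n$ be the largest power of $4$ that is at most $n^{1/4}$. Initialize $\rho_l=1$, $v_l=0$, and $w_l\sim\mathcal N(0,I_{d+2})$ independently. There are $h_n>0$, depending only on $n$ and $d$, such that if training uses step sizes in $[0,h_n]$, then for every $\mu$, almost surely,*

$$\mathcal R(\bar f_1)\to\overline{\mathcal R},\qquad \mathbb E_x(q_1-p)^2\to0,\qquad \Pr[y\ne\operatorname{sgn}f_1(x)]\to\mathbb E_x\min\{p,1-p\}.$$

Here about $1/t$ layers are still nearly the identity at time $t$. While $\Gamma_t$ is large, they reduce the risk at a rate proportional to $1/t$. The integral of this rate is of order $\ln L$, which eventually exceeds the available risk $\ln 2$.

## 3 Discussion and proof sketch of Proposition 1.4

Small excess logistic risk forces $F$ to be close in $L^1$ to the optimal logit, a multiple of the majority on $S$. That majority has correlation $\Omega(d^{-1/2})$ with the parity on $S$. Parities are orthonormal, so a low-dimensional space can correlate with only a few of them. This is the usual dimension argument (Kamath, Montasser and Srebro, 2020), with a truncation to pass from $L^1$ to $L^2$. It applies to logits linear in the features, and does not cover nonlinear post-processing.

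## 4 Concluding remarks and open problems

**Iteration complexity.** Gradients in the early layers may be exponentially large, and the ReLU is not smooth. Is an inverse-polynomial step size nevertheless enough?

**Input connections.** Every layer here reads $x$. If a network may overwrite its copy of the input, early layers can discard information that later ones need. Is such a network still consistent?

**Temperature.** With equal temperatures, the proof gives rates that are only logarithmic in depth. Is cooling necessary for polynomial rates?

**The last iterate.** Theorem 1.1 averages over the stopping time. Does (1) also hold at a fixed time?

## A Proof of Theorem 1.1 and supporting results

### A.1 Technical preliminaries

The first lemma is standard (cf. Bolte and Pauwels, 2021).

**Lemma A.1.**

1. *Every gradient flow satisfies $\int_0^t\|\dot W\|^2=\ln2-\widehat{\mathcal R}(W(t))$.*
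2. *Fix $T$ and a compact set $\mathcal K$ of pairs (sample, initialization). Let $\Phi$ be a function of the sample and the path on $[0,T]$, jointly continuous for uniform convergence of paths. Suppose $\Phi\le a$ on all gradient flows from $\mathcal K$, where $a>0$. Then there is $h_0>0$ such that $\Phi\le2a$ on all gradient descent paths from $\mathcal K$ with $h\le h_0$.*

*Proof.* A Lipschitz function $s(t)$ has $\dot s=0$ almost everywhere on $\{s=0\}$. So for almost every $t$, $\frac d{dt}\sigma(s)=\zeta\dot s$ for all $\zeta\in\partial\sigma(s)$. Applying this layer by layer gives $\frac d{dt}\widehat{\mathcal R}=\langle G,\dot W\rangle$ for every backpropagated gradient $G$, hence for every convex combination of them. Taking $G=-\dot W$ proves the first part.

If the second part fails, take violating paths with $h\to0$ whose samples and initializations converge in $\mathcal K$. Interpolate each path linearly, and stop it if it reaches distance $\sqrt T+1$ from its start. The stopped paths are uniformly Lipschitz, so a subsequence converges uniformly.

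The set of velocities allowed by (4) is convex, is locally bounded, and has a closed graph jointly in the sample and $W$. By the convergence theorem for differential inclusions (Aubin and Cellina, 1984, §1.4), the limit is a gradient flow up to the limiting stopping time. By the first part it stays within distance $\sqrt{T\ln2}$ of its start, so eventually no path is stopped. Continuity of $\Phi$ gives a contradiction. ∎

**Lemma A.2.** *Let $\nu$ be the law of Section 1.1 or $\mathcal N(0,I_{d+2})$. Draw $u_1,\dots,u_k$ independently from $\nu$, where $k\ge\max\{2,\ln(1/\delta)\}$. With probability at least $1-\delta$, we have $\frac1k\sum_j(1+\|u_j\|)^2\le Cd$, and*

$$\|F\|_{L^2(\nu)}^2\le\frac1k\sum_jF(u_j)^2+\frac{Cd\ln(k/\delta)}{\sqrt k}$$

*for all $F(u)=\int\sigma(u^\top\xi)\,d\pi(\xi)$, where $\pi$ is a signed measure on the unit sphere with total variation at most $5/2$.*

*Proof.* The first claim is Bernstein's inequality. For unit $\xi,\xi'$, the variable $\sigma(u^\top\xi)\sigma(u^\top\xi')$ has subexponential norm at most $C$. Apply Bernstein's inequality to all pairs from a $1/k$-net of the sphere, which has at most $(3k)^{d+2}$ points. On the net, every sample mean is within $Cd\ln(k/\delta)/\sqrt k$ of its expectation. By the first claim, moving off the net costs at most $Cd/k$. Integrate this uniform bound against $\pi\otimes\pi$. ∎

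By (3) and homogeneity, along a gradient flow both $\Gamma_t$ and its time averages have the form required of $F$.

### A.2 Generalization proofs

**Lemma A.3.** *Let $\tau_n:=C\sqrt{(dL^2+\ln(1/\delta))/n}$. With probability at least $1-\delta$, for all $W$, all $\|\theta\|\le1$ and all $b,c\in\mathbb R$, each of*

$$r\,\sigma(\theta^\top\tilde x),\qquad r\,\theta^\top\tilde x\;\mathbf 1[b+cf(x;W)\ge0],\qquad \frac{\ell(y\bar f(x;W))}{\ln n}$$

*has sample mean within $\tau_n$ of its expectation.*

*Proof.* We follow Goldberg and Jerrum (1995). There are $D=(d+4)L+2$ parameters $(W,b,c)$. Fix $N$ inputs. Given the activation pattern of the earlier layers, each preactivation is a polynomial of degree at most $3L+1$ in the parameters. The same holds for $b+cf$ minus any fixed threshold. At most $N2^{L+1}$ polynomials arise in total.

Warren's theorem bounds the number of their sign patterns by $(CLN2^L/D)^D$. Thus $b+cf$ has pseudo-dimension at most $CDL\le CdL^2$, and so does any fixed monotone transformation of $f$.

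A uniformly bounded class of pseudo-dimension $D'$ has $L^2$ covering numbers at most $(C/s)^{CD'}$ at scale $s$, under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7). Bounds of this form are preserved by Lipschitz maps and by products of boundedly many uniformly bounded classes. Dudley's bound and McDiarmid's inequality complete the proof. ∎

### A.3 Optimization proofs

*Proof of Lemma 2.1.* It suffices to treat a single selection of slopes. For $l\ge j$ we have $\|w_l\|\le\omega_l$, so

$$\|\xi_l-\xi_{l-1}\|\le|\rho_lv_l|\,\omega_l\,\|\xi_{l-1}\| .$$

It follows that $\|\xi_L\|\ge(1-A)\|\xi_{l-1}\|$. Consequently

$$\|\xi_{l-1}\|\le\tfrac43\|\xi_L\|,\qquad \|\xi_L-\xi_{l-1}\|\le\tfrac43A\|\xi_L\| .$$

Since $|c_k|\le\omega_k$, also $|J_l-1|\le e^A-1\le2A\le\frac12$. These bounds and (3) give $|P_l|\le5\omega_l$ and $\|Q_l\|\le5$.

Now replace in turn $J_l$ by $1$, $w_l$ by $w_l(0)$, and $\xi_{l-1}$ by $\xi_L$. This shows

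$$\big|J_l\,\sigma(w_l^\top\xi_{l-1})-\sigma(w_l(0)^\top\xi_L)\big|\le\Big(4\omega_lA+\tfrac43\|w_l-w_l(0)\|\Big)\|\xi_L\| .$$

Multiply by $|r|$, average, and apply (3). ∎

*Proof of Lemma 2.2.* Put

$$X_j(t):=\int_0^t\Gamma_s(u_j)\,ds,\qquad N(t):=\max_j|X_j(t)|,$$

and suppose for contradiction that $N(T)>2\beta T$.

**Record times.** For $0\le k\le\lfloor\beta T/4\rfloor$, let $t_k\le T$ be the first time at which $N(t)-\beta t=4k$. Put $N_k:=N(t_k)$. For $k\ge1$,

$$N_{k-1}+4\le N_k\le2\beta T,\qquad N(s)\le N_k-\beta(t_k-s)\quad\text{for all }s\le t_k. \tag{6}$$

Define

$$a:=\frac{\beta^2}{20B},\qquad e^{-2Z}:=\frac a{3mB},\qquad i_k:=\lceil N_k+Z\rceil .$$

The assumption $\beta\le1/4$ gives $0<Z\le\ln m$ and $N_k\le m^2/2$. Hence $1\le i_k\le m^2$, and group $i_k$ exists.

**The final segment follows $X$.** Fix $k\ge1$, and consider the segment formed by all groups $i\ge i_k$. We claim that on $[0,t_k]$, each layer $l$ of this segment, with $w_l(0)=u_j$, satisfies

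$$|Y_l-X_j|\le1,\qquad \|w_l-u_j\|\le1. \tag{7}$$

Both quantities start at zero. Suppose (7) holds on $[0,s_0]$ for some $s_0\le t_k$, and let $s\le s_0$. By (5), a layer of group $i$ has

$$|\rho_lv_l|\le\tfrac14\,e^{-2i+2N(s)+2}.$$

Summing over the segment and using (6), its total amplitude obeys

$$A(s)\le\frac{mBe^2}{4(1-e^{-2})}\,e^{-2i_k+2N(s)}\le a\,e^{-2\beta(t_k-s)}\le\frac14 .$$

So Lemma 2.1 applies. By (4),

$$\|w_l(s)-u_j\|\le5\int_0^sA\le\frac{5a}{2\beta}\,e^{-2\beta(t_k-s)}\le\frac12,$$

and therefore

$$|Y_l(s)-X_j(s)|\le\int_0^s\big(10BA+4\|w_l-u_j\|\big)\le\frac{5Ba}\beta+\frac{5a}{\beta^2}\le\frac12 .$$

Both bounds are strictly better than (7). By continuity, (7) holds on all of $[0,t_k]$.

**Each record costs distance.** Choose $j$ with $|X_j(t_k)|=N_k$, and let $l$ be the $j$th layer of group $i_k$. By (6) and (7),

$$|Y_l(t_k)|\ge N_k-1,\qquad |Y_l(t_{k-1})|\le N_k-3 .$$

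Then (5) gives

$$\|W(t_k)-W(t_{k-1})\|\ge\rho_l(t_k)-\rho_l(t_{k-1})\ge e^{-i_k}\Big(\tfrac12e^{N_k-1}-e^{N_k-3}\Big)\ge\frac{e^{-Z}}{21}.$$

By Lemma A.1 and Cauchy–Schwarz, the whole path has length at most $\sqrt T$. Since $\beta T\ge4$, there are at least $\beta T/8$ intervals $[t_{k-1},t_k]$. Hence

$$\frac{\beta T}8\cdot\frac{\beta}{21B\sqrt{60m}}\le\sqrt T .$$

With $T=m^2$, this says $\beta^2\le1302B/\sqrt m$. But $\beta^2=1600B/\sqrt m$, a contradiction. ∎

### A.4 Approximation proofs

**Lemma A.4.** *Let $\bar\Gamma:=\mathbb E_t\Gamma_t$ and $G:=\|\bar\Gamma\|_{L^2(\nu)}$, with $\nu$ as in Section 1.1. On the event of Lemma A.3, the following hold.*

1. *For every $U\in L^2$,*
$$\Big|\mathbb E_t\mathbb E_x\big[(p-q_t)\,\mathbb E_g[U(g)\sigma(g^\top\tilde x)]\big]\Big|\le\|U\|_{L^2}\big(\sqrt2\,G+\sqrt{d+1}\,\tau_n\big).$$
2. *If $\vartheta:\mathbb R\to\mathbb R^{d+1}$ is Lipschitz, with $\|\vartheta\|\le R$ and $\|\vartheta'(z)\|\le R/(1+z^2)$ almost everywhere, then*
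$$\Big|\mathbb E_t\mathbb E_x\big[(p-q_t)\,\vartheta(f_t)^\top\tilde x\big]\Big|\le6R\big(\sqrt2\,G/\kappa+\kappa+\tau_n\big).$$

*Proof.* Under each of the two mixture components of $\nu$, the function $\bar\Gamma$ has $L^2$ norm at most $\sqrt2\,G$. By Lemma A.3,

$$\big|\mathbb E_t\mathbb E_x[(p-q_t)\,\sigma(g^\top\tilde x)]\big|\le|\bar\Gamma((g,0))|+\|g\|\tau_n ,$$

so the first part follows from Cauchy–Schwarz.

For the second part, the variable $k:=-b/c$ is standard Cauchy and independent of $\operatorname{sgn}c$. Define

$$V(b,c):=\pi(1+k^2)\,\vartheta'(k)\operatorname{sgn}c+\vartheta(\infty)+\vartheta(-\infty),$$

so that $\|V\|\le6R$. For every $z$,

$$\mathbb E_{b,c}\big[V\,\mathbf 1[b+cz\ge0]\big]=\frac12\int_{-\infty}^z\vartheta'-\frac12\int_z^\infty\vartheta'+\frac{\vartheta(\infty)+\vartheta(-\infty)}2=\vartheta(z).$$

By Lemma A.3, the expectation to be bounded is therefore within $6R\tau_n$ of $\mathbb E_t\widehat{\mathbb E}[r\,\vartheta(f_t)^\top\tilde x]$.

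Gaussian integration by parts in $g$ gives

$$\frac1\kappa\,\mathbb E_{g,b,c}\big[V^\top g\;\sigma(\kappa g^\top\tilde x+b+cz)\big]=\mathbb E_{g,b,c}\big[V^\top\tilde x\;\mathbf 1[\kappa g^\top\tilde x+b+cz\ge0]\big].$$

Since $b$ has density at most $(2\pi)^{-1/2}$, deleting $\kappa g^\top\tilde x$ changes the indicator with probability at most $\kappa/2$. So the right side is within $6R\kappa$ of $\vartheta(z)^\top\tilde x$.

Set $z=f_t(x)$, multiply by $r$, and average over the sample and $t$. The left side becomes $\kappa^{-1}\mathbb E[V^\top g\;\bar\Gamma(u)]$, with $u$ drawn from the second component of $\nu$. By Cauchy–Schwarz, its absolute value is at most $6\sqrt2\,RG/\kappa$. ∎

### A.5 Proofs of main results

*Proof of Theorem 1.1.* With probability at least $1-3\delta$, three events hold: that of Lemma A.2 with $k=m$, that of Lemma A.3, and $B\le C\sqrt{d\ln(m/\delta)}$. If the constant in $\varepsilon$ is large enough, then $\varepsilon\le1$ ensures $m\ge\ln(1/\delta)$ and $\beta\le1/4$. Lemmas 2.2 and A.2 now show that every gradient flow satisfies

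$$G\le C\sqrt{d\ln(m/\delta)}\;m^{-1/4}.$$

The conditions imposed on $(u_j)$ define a compact set, the set of all samples is compact, and $G$ is continuous in the sample and the path. By Lemma A.1, the same bound holds for all $h\le h_0$ after doubling $C$.

Since $\phi'(z)\le1/(1+z^2)$, Lemma A.4 applies to $\vartheta=\Theta\circ\phi$. With $\kappa=m^{-1/8}$ and $L=m^3$, its two parts give (1).

Let $M:=\ln n$. Apply Lemma A.4 to the function $\vartheta$ whose last coordinate is $z$ clipped to $[-M,M]$ and whose other coordinates vanish. This gives

$$\big|\mathbb E_t\mathbb E_x[(p-q_t)\bar f_t]\big|\le(1+M^2)\,\varepsilon .$$

Write $\Psi_t:=\Psi(\cdot,q_t(\cdot))$. By convexity of $\ell$,

$$\mathcal R(\bar f_t)-\mathcal R(\Psi_t)\le\mathbb E_x\big[(p-\phi(\bar f_t))(\Psi_t-\bar f_t)\big].$$

We have $|\phi(\bar f_t)-q_t|\le1/n\le\varepsilon$ and $|\Psi_t|\le3R$. So the time average of the right side is at most $(4R+1+M+M^2)\varepsilon$, which proves (2). ∎

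*The reference models of JLT.* Let $F(g):=\mathbb E_t\mathbb E_x[(p-q_t)\sigma(g^\top\tilde x)]$, so $\|F\|_{L^2}\le\varepsilon$ by (1). The squared Hermite coefficients of $\sigma$ are $O(k^{-5/2})$, so the Hermite components of $F$ satisfy $\|F_k\|^2\le Ck^{-5/2}$. For $K=\lceil\varepsilon^{-4/3}\rceil$,

$$\mathbb E\|\nabla F\|^2=\sum_kk\|F_k\|^2\le K\varepsilon^2+CK^{-1/2}\le C\varepsilon^{2/3}.$$

The time-averaged correlation of the residual with $\mathbb E_g[\bar U(g)^\top\tilde x\,\mathbf 1[g^\top\tilde x\ge0]]$ equals $\mathbb E[\bar U^\top\nabla F]$. This is at most $C\|\bar U\|_{L^2}\,\varepsilon^{1/3}$ in absolute value, and the convexity argument above applies unchanged.

*Proof of Corollary 1.2.* Below, $q=q_t$, and expectations and probabilities include $t$. In each part we apply (1) with $U=0$.

**Calibration.** Take $\Theta=(0,\psi)$.

**Flat level sets.** Let $K:=\lceil\varepsilon^{-1/2}\rceil$, and let $\Theta$ interpolate the vectors $\theta_{k/K}$ linearly. It has complexity $2K$. Let $\pi_k(q)$ be the interpolation weights. They vanish unless $|q-k/K|\le1/K$, and they satisfy $\sum_k\pi_k(q)\,k/K=q$. By the hypothesis and Jensen's inequality,

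$$(p-q)\,\Theta(q)^\top\tilde x\ge\gamma\sum_k\pi_k(q)\Big(p-\frac kK\Big)^2-\frac{\sqrt2}K\ge\gamma(p-q)^2-\frac{\sqrt2}K .$$

Hence $\gamma\,\mathbb E(p-q)^2\le2K\varepsilon+\sqrt2/K\le6\sqrt\varepsilon$.

**Massart noise.** Let $I:=[\eta+2\alpha,\,1-\eta-2\alpha]$. Let $\chi:[0,1]\to[0,1]$ be $(1/\alpha)$-Lipschitz, equal to $1$ on $I$, and zero outside $[\eta+\alpha,\,1-\eta-\alpha]$. Pointwise,

$$(p-q)\,\chi(q)\,\theta^\top x\ge\alpha\gamma\,\mathbf 1[q\in I],$$

so (1) gives $\Pr[q\in I]\le\varepsilon/(\gamma\alpha^2)$.

The classification error equals $\mathbb E\min\{q,1-q\}+\mathbb E[(p-q)s(q)]$, where $s(q)=1$ for $q<1/2$ and $s(q)=-1$ otherwise. Replacing $s$ on $I$ by its linear interpolation changes it by at most $1$ there and makes it $(1/\alpha)$-Lipschitz. So the error is at most

$$\eta+2\alpha+\tfrac32\Pr[q\in I]+\varepsilon/\alpha,$$

which implies the claim. ∎

*Proof of Theorem 2.3.* Here $\nu=\mathcal N(0,I_{d+2})$ and $n$ is large. Let $k$ range over the $H:=1+\frac12\log_2L$ powers of two in $[\sqrt L,L]$. Take $\delta=n^{-2}$. Apply Lemma A.3, and apply Lemma A.2 to the last $k$ layers for each $k$. By Borel–Cantelli, almost surely all these events hold for all large $n$. Write $\Omega:=Cd\ge1$ for the first bound in Lemma A.2, and set $\eta:=H^{-1/3}/4$.

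**A time with small correlation.** Consider a gradient flow and its last $k$ layers, and let $T_k:=\eta/(20\Omega k)$. Suppose that up to a time $t\le T_k$ these layers satisfy $A\le\eta$ and $\|w_l-w_l(0)\|\le\eta$. Then Lemma 2.1 gives $|Y_l|\le5\omega_lt\le1$, and so

$$|\rho_lv_l|\le2|Y_l|\le10\,\omega_lt,\qquad A\le10\,\Omega kt\le\eta/2,\qquad \|w_l-w_l(0)\|\le5\eta t\le\eta/2 .$$

By continuity, the supposition holds on all of $[0,T_k]$. On that interval, $|P_l-\Gamma_t(w_l(0))|\le14\eta\omega_l$ and $|\dot v_l|\ge|P_l|$. Lemma A.2 then yields

$$\|\dot W\|^2\ge k\Big(\tfrac12\|\Gamma_t\|_{L^2(\nu)}^2-CdL^{-1/4}\ln n-196\,\Omega\eta^2\Big).$$

The $H$ intervals $(T_k/2,T_k]$ are disjoint subsets of $[0,1]$, and $kT_k/2=\eta/(40\Omega)$. Integrating over them and using Lemma A.1,

$$\min_{t\le1}\|\Gamma_t\|_{L^2(\nu)}^2\le Cd\big(H^{-2/3}+L^{-1/4}\ln n\big)=:e_n^2,$$

and $e_n\to0$.

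The training risk decreases along flows, so every flow satisfies

$$\inf_{t\le1}\ \max\Big\{\|\Gamma_t\|_{L^2(\nu)},\ \widehat{\mathcal R}(f_1)-\widehat{\mathcal R}(f_t),\ \widehat{\mathcal R}(f_t)-\ln2\Big\}\le e_n .$$

The good initializations form a compact set. By Lemma A.1, there is $h_n>0$ such that for every $h\in[0,h_n]$, some $t\le1$ makes all three quantities at most $2e_n$. Fix this $t$.

**Density.** Let $\mathbb K$ be the set of unit vectors $(x',s,z)\in\mathbb R^{d+2}$ with $\|x'\|\le s$. We claim that the functions $\xi\mapsto\mathbb E_{u\sim\nu}[U(u)\sigma(u^\top\xi)]$, with $U\in L^2(\nu)$, are dense in $C(\mathbb K)$.

A signed measure on $\mathbb K$ that annihilates them all also annihilates $\sigma(u^\top\xi)$ for every $u$, by continuity in $u$. It therefore annihilates both $|u^\top\xi|$ and $u^\top\xi$. An even measure on the sphere is determined by its integrals against the functions $|u^\top\xi|$ (Schneider, 2014, §3.5), so our measure is odd. It is thus supported on $\mathbb K\cap-\mathbb K=\{(0,0,\pm1)\}$. Since it annihilates linear functions, it is zero. The Hahn–Banach theorem proves the claim.

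**Conclusion.** Fix a continuous $F$ on the unit ball, and fix $\alpha>0$. The function $sF(x'/s)-z$ extends continuously to $\mathbb K$. By density and homogeneity, some $U\in L^2(\nu)$ satisfies

$$\big|\mathbb E_u[U(u)\sigma(u^\top\xi)]-(F(x)-z)\big|\le\alpha\|\xi\|\qquad\text{for all }\xi=(\tilde x,z).$$

Convexity and (3) give

$$\widehat{\mathcal R}(f_t)\le\widehat{\mathcal R}(F)+\widehat{\mathbb E}[r(F-f_t)]\le\widehat{\mathcal R}(F)+2e_n\|U\|_{L^2(\nu)}+\tfrac52\alpha .$$

Clipping increases each loss by at most $1/n$. So by Lemma A.3,

$$\mathcal R(\bar f_1)\le\widehat{\mathcal R}(f_t)+2e_n+1/n+\tau_n\ln n .$$

We have $\tau_n\ln n\to0$, and $\widehat{\mathcal R}(F)\to\mathcal R(F)$ almost surely. Since $\alpha$ was arbitrary, $\limsup\mathcal R(\bar f_1)\le\mathcal R(F)$.

By truncation and density of continuous functions in $L^1$, there is a sequence of such $F$ with risks tending to $\overline{\mathcal R}$. This proves the first limit. The other two follow from Pinsker's inequality,

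$$2\,\mathbb E_x(\phi(\bar f_1)-p)^2\le\mathcal R(\bar f_1)-\overline{\mathcal R},$$

together with $|\phi(\bar f_1)-q_1|\le1/n$ and the fact that the excess classification error is at most $2\,\mathbb E_x|q_1-p|$. ∎

## B Proof of Proposition 1.4

The optimal logit is $F_S:=\ln3\cdot\operatorname{sgn}\sum_{i\in S}x_i$.

**Upper bound.** The halfspace has margin at least $1/d$, so the flat level set condition holds with $\gamma=1/d$. By convexity and Corollary 1.2,

$$\mathbb E_t\mathcal R(\bar f_t)-\overline{\mathcal R}\le\mathbb E_t\mathbb E_x\big[(\phi(\bar f_t)-p_S)(\bar f_t-F_S)\big]\le(\ln n+2)\Big(\sqrt{6d}\;\varepsilon^{1/4}+\frac1n\Big).$$

Take $\delta=1/300$ and $n=m^7$. The right side is then at most $1/(512d)$ for some $m=\mathrm{poly}(d)$.

**Lower bound.** Let $a:=1/(4\sqrt d)$, and suppose $F\in V$ has excess risk at most $1/(256d)=a^2/16$.

We have $\phi'(\pm\ln3+s)\ge\frac3{16}e^{-|s|}$. So the pointwise excess risk is at least $\frac3{16}\psi(|F-F_S|)$, where $\psi(s):=e^{-s}+s-1$. The function $\psi$ is convex and increasing on $[0,\infty)$, and $\psi(a)\ge a^2/3$. Jensen's inequality gives $\|F-F_S\|_1\le a$. In particular, $\|F\|_1\le2$.

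By Auerbach's lemma, $V$ has a basis $e_1,\dots,e_N$ of unit $L^1$ norm in which every coefficient of every element is bounded by that element's $L^1$ norm. Let

$$E:=\Big\{x:\sum_i|e_i(x)|\le N/a\Big\}.$$

This set does not depend on $S$, and $\Pr[E^c]\le a$ by Markov's inequality. On $E$ we have $|F|\le2N/a$. Hence

$$\|F\mathbf 1_E\|_2^2\le4N/a,\qquad \|F\mathbf 1_E-F_S\|_1\le(1+\ln3)\,a .$$

Let $\chi_S:=\prod_{i\in S}\operatorname{sgn}x_i$. The top Fourier coefficient of majority on $k$ bits has magnitude $2^{1-k}\binom{k-1}{(k-1)/2}\ge(2k)^{-1/2}$ (O'Donnell, 2014, §5.3). Therefore

$$|\langle F\mathbf 1_E,\chi_S\rangle|\ge\frac{\ln3}{\sqrt{2d}}-(1+\ln3)\,a\ge a .$$

Let $\Pi$ be the orthogonal projection onto $\{F'\mathbf 1_E:F'\in V\}$, a space of dimension at most $N$. The last two displays give $\|\Pi\chi_S\|_2^2\ge a^3/(4N)$. The parities are orthonormal, so $\sum_S\|\Pi\chi_S\|_2^2\le N$. Thus at most $4N^2/a^3=256N^2d^{3/2}$ sets $S$ admit such an $F$. ∎
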